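# Orthogonal coordinates from local covariances with application to the recovery of coupled physical parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropic diffusion methods recover the parameters behind nonlinearly mixed data from local covariance matrices, provided that the parameters are independent Itô processes. We determine what can be recovered when they are not independent. The parameters may interact through their drifts and their noise amplitudes, and only the driving Brownian motions are independent. The answer is read off the directed graph that records which parameters modulate the noise of which. For every graph and an open dense set of amplitudes, a parameter is determined on an arbitrarily small reference region if and only if it lies in no set of two or three parameters that receives no edge from outside. When the parameters fill a box, only the sets of two obstruct recovery. In particular, a generic diagonal Riemannian metric in dimension at least four has essentially one system of local orthogonal coordinates. No labels, interventions or changes of regime are used. We also prove Lipschitz stability on the box and an error bound for finitely many noisy reference points.

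## 1. Introduction

A measuring device rarely reports the quantities of interest. It reports $y=f(x)$, where $x=(x^1,\dots,x^d)$ are physical parameters and $f$ is an unknown nonlinear map. Singer and Coifman [1] showed that $f$ can be inverted from data when the $x^i$ are independent Itô processes. The local covariances of $y$ then define a flat metric, and the Fokker–Planck operator separates. Kushnir, Haddad and Coifman [2] made this inversion extendable from a small reference set and applied it to layered Earth models. A later approach learns the inverse by whitening the local clouds [3].

In the application of [2], the clouds come from two distinct mechanisms, the heterogeneity of a layer and the roughness of its boundary. This supports a covariance $C=JB^2J^T$, with $J$ the Jacobian of $f$ and $B$ diagonal. It does not by itself support the next step, which rescales $B$ to the identity. That step requires the fluctuation of each parameter to have a size that ignores all the others. Without it the metric is in general curved, and the operator does not separate. We ask whether the diagonal form of $B$ alone determines the physical parameters.

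Existing identifiability theorems use other information. Schell and Oberhauser [4] treat general source processes, but require them to be independent. Discrete-time results such as [5] allow interaction, but assume that the components of the next state are conditionally independent, which a sampled coupled diffusion generally violates. Sources with dependent variances were separated in [6] under linear mixing. The closest result is that of Wang et al. [7]. It allows nonlinear mixing and a general drift, but needs two regimes that share this drift and have constant diagonal noise with distinct variance ratios.

We use one regime, and we give a necessary and sufficient condition for each parameter and each pattern of interaction. Call a set of parameters *closed* if their noise amplitudes depend on no parameter outside the set. Generically, closed pairs and closed triples are the only obstructions to local recovery. On a box, closed pairs are the only obstruction. Thus the coupling that breaks the spectral method can itself identify the parameters.

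Geometrically, the question is whether a metric that is diagonal in one coordinate system is diagonal in another. Euclidean space has many orthogonal systems, determined by data on coordinate surfaces [8,9]. Every smooth three-dimensional metric has local orthogonal coordinates, by a theorem of DeTurck and Yang [10]. In higher dimensions, [11,12] give obstructions to their existence. To our knowledge, the generic uniqueness proved here is new. Our local proof combines Johnson's linearization of differential fields [13] with the standard filtration argument behind characteristic varieties [14]. Our proof on the box is a quantitative version, for curved metrics, of Dupin's theorem and of Goursat uniqueness for orthogonal systems [8,9].

Section 2 sets up the model, and Section 3 states the classification. Section 4 treats validation, finite reference sets and measurement noise. Section 5 gives examples. The longer proofs are in the appendices.

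## 2. Re-parametrization of coupled Itô processes

**Problem definition.** Let $d\ge2$, let $Q=[0,1]^d$, and let $f:Q\to\mathbb R^D$ be a smooth embedding with image $Y$. Smoothness on $Q$ is understood up to the boundary. The parameters solve

$$dx^i=a^i(x)\,dt+b^i(x)\,dw^i+dk^i,\qquad i=1,\dots,d. \tag{1}$$

Here the $w^i$ are independent Brownian motions, and $k^i$ reflects $x^i$ at $0$ and $1$. The coefficients $a^i$ and $b^i>0$ are smooth functions of *all* the parameters. Such equations are well posed [15]. We observe $y=f(x)$, and we know none of $f,a,b$.

**Local covariance and admissible coordinates.** Put $G^i=(b^i)^2$ and $G=\operatorname{diag}(G^i)$. The local covariance is $C(f(x))=JGJ^T$. Given a candidate re-parametrization $\psi$ of the data, write $u=\psi\circ f$ and $u^p_l=\partial_lu^p$. The local covariance of its components is

$$E_{pq}=(\nabla\psi^p)^TC\,\nabla\psi^q=\sum_lG^lu^p_lu^q_l. \tag{2}$$

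The middle expression is computable from data. We call $u$ *admissible* if it is a smooth diffeomorphism onto a subset of $\mathbb R^d$ and $E_{pq}=0$ for all $p\ne q$.

**Lemma 2.1.** *If two models (1), with mixing maps $f$ and $\tilde f$, have the same observed law, then $\tilde f^{-1}\circ f$ is an admissible diffeomorphism of $Q$. Conversely, every admissible diffeomorphism of $Q$ arises from such a second model.*

See Appendix A for the proof. The lemma shows that, in this model class, the drift cannot resolve any ambiguity left by the covariances.

We say that $x^i$ is *identifiable on $Q$* if every admissible diffeomorphism of $Q$ has a component that is a function of $x^i$ alone. This function is necessarily strictly monotone. We say that $x^i$ is *locally identifiable* if the same holds for every admissible map on every open box $V\subset Q$, whatever its image.

**The noise graph.** Let $\mathcal G$ be a directed graph on $\{1,\dots,d\}$ without loops. Cycles are allowed. Put $I_i=\{i\}\cup\{j:j\to i\}$. Let $\mathcal B_{\mathcal G}$ be the space of smooth positive tuples $(G^1,\dots,G^d)$ in which $G^i$ depends only on the variables indexed by $I_i$. It carries the $C^\infty(Q)$ topology.

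A set $S$ is *closed* if $I_i\subset S$ for every $i\in S$. Closed sets with two or three elements are *closed pairs* and *closed triples*.

The graph describes the true model only. No graph and no genericity are imposed on competing models.

**Two elementary facts.** Over any field, let $U=(u^p_l)$ be invertible, with columns $c_l$, and let $UGU^T=\Lambda$ with $G,\Lambda$ diagonal and invertible. Then $U^T\Lambda^{-1}U=G^{-1}$, so the columns are orthogonal for a diagonal form, as are the rows. Consequently:

- **(O1)** If the unit vector $e_p$ lies in the span of $\{c_l:l\in S\}$, then row $p$ vanishes outside $S$.
- **(O2)** If a row has only one nonzero entry, that entry is also the only nonzero entry of its column.

A diffeomorphism of $Q$ preserves tangent cones and therefore permutes the faces. Every automorphism of the face lattice comes from a symmetry of the cube. After reordering the components and replacing some $u^p$ by $1-u^p$, the map thus sends each face to itself. We then call it *normalized*.

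## 3. Identification from small regions and from sub-manifolds

### 3.1. Mixing of closed pairs and triples

We begin with the obstructions. Part (b) below is essentially the theorem of [10].

**Proposition 3.1.** *Let $G\in\mathcal B_{\mathcal G}$, and let $x_0$ be an interior point of $Q$.*

*(a) If $S$ is a closed pair, there is an admissible diffeomorphism of $Q$ with $u^p_l(x_0)\neq0$ for all $p,l\in S$.*

*(b) If $S$ is a closed triple, there is an admissible map near $x_0$ with the same property.*

The constructions are in Appendix B. By (O2), no component of either map is a function of a single $x^i$ with $i\in S$.

### 3.2. Identification on a small reference region

Let $\mathcal R$ be the real polynomial ring in the formal variables $\partial^\alpha G^i$, where $1\le i\le d$ and the multi-index $\alpha$ is supported in $I_i$. For $P\in\mathcal R$ and $G\in\mathcal B_{\mathcal G}$, substitution gives a function $P[G]$ on $Q$.

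**Theorem 3.2.** *For every graph $\mathcal G$ there are a nonzero $P\in\mathcal R$ and positive integers $n,\nu$ with the following property. Let $G\in\mathcal B_{\mathcal G}$, and let $i$ lie in no closed pair or triple. For every smooth map $u$ near $x$ with $\det Du(x)\neq0$, and all $p\ne q$,*

$$|P[G](x)|\;|u^p_i(x)\,u^q_i(x)|^n\le K\max_{p'\ne q',\ |\alpha|\le\nu}|\partial^\alpha E_{p'q'}(x)|. \tag{3}$$

*The constant $K$ depends only on $\mathcal G$, on upper bounds for the derivatives of $G$ and $u$ of order at most $\nu$ at $x$, and on lower bounds for the $G^l(x)$ and $|\det Du(x)|$.*

*In particular, if $P[G]\ne0$ on a dense set, then $x^i$ is locally identifiable.*

Appendix C contains the proof. It does not use the boundary of $Q$, so the theorem applies equally to processes on $\mathbb R^d$.

### 3.3. Extension from two-dimensional sub-manifolds

On the whole box we obtain more, under an explicit condition. For $j\neq k$ define

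$$F_{jk}=\{x\in Q:x^l=0\text{ for }l\ne j,k\},\qquad \Delta_{jk}=\max_{i\ne j,k}\Big|\partial_i\log\frac{G^j}{G^k}\Big|.$$

In the next two lemmas, $d\ge3$ and $u$ is a normalized diffeomorphism of $Q$ with

$$\|u\|_{C^2}\le K_0,\qquad|\det Du|\ge1/K_0. \tag{4}$$

Its *defect* is $\varepsilon=\max_{p\ne q}\|E_{pq}\|_{C^1(Q)}$. Constants $K$ depend only on $d$, $K_0$ and the norms $\|\log G^l\|_{C^1}$.

**Lemma 3.3.** *If $\Delta_{jk}\ge\gamma>0$ on $F_{jk}$, then $|u^j_k|+|u^k_j|\le K\varepsilon/\gamma$ there. If $\varepsilon=0$ and $\Delta_{jk}>0$ on a dense subset of $F_{jk}$, then $u^j_k=u^k_j=0$ on $F_{jk}$.*

**Lemma 3.4.** *The off-diagonal derivatives satisfy*

$$\max_{j\ne k}\sup_Q|u^j_k|\le K\Big(\max_{j\ne k}\sup_{F_{jk}}|u^j_k|+\varepsilon\Big).$$

The first lemma separates the parameters on the sub-manifolds $F_{jk}$. The second extends the separation to all of $Q$.

**Theorem 3.5.** *Let $G\in\mathcal B_{\mathcal G}$. Suppose that $\Delta_{jk}>0$ on a dense subset of $F_{jk}$ for every pair $\{j,k\}$ that is not closed. Then every parameter that lies in no closed pair is identifiable on $Q$.*

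All three statements are proved in Appendix D.

### 3.4. The classification

**Theorem 3.6.** *For every graph $\mathcal G$ there is an open dense set of $G\in\mathcal B_{\mathcal G}$ such that, for every drift, every embedding $f$ and every $i$:*

1. *$x^i$ is identifiable on $Q$ if and only if $i$ lies in no closed pair;*
2. *$x^i$ is locally identifiable if and only if $i$ lies in no closed pair and no closed triple.*

**Proof.** Necessity is Proposition 3.1. For sufficiency, let $0\neq R\in\mathcal R$, and let $F$ be $Q$ or one of the $F_{jk}$. Consider the set of $G$ for which $R[G]|_F$ has no zero of infinite order. For these $G$, we have $R[G]\ne0$ on a dense subset of $F$.

This set is open, because $F$ is compact. It is also dense. Indeed, approximate each $G^i$ by a polynomial in its own variables, and perturb the coefficients so that $R[G](0)\ne0$. Then $R[G]|_F$ is a nonzero polynomial.

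Apply this to $P$ on $Q$. For each pair $\{j,k\}$ that is not closed, apply it also to $G^k\partial_lG^j-G^j\partial_lG^k$ on $F_{jk}$, where $l\in(I_j\cup I_k)\setminus\{j,k\}$. On the intersection of these finitely many open dense sets, Theorems 3.2 and 3.5 apply. □

When all parameters are identifiable, so is their network of interactions. Under $\tilde x^i=\phi^i(x^i)$ the coefficients become

$$\tilde b^i=|(\phi^i)'|\,b^i,\qquad\tilde a^i=(\phi^i)'a^i+\tfrac12(\phi^i)''G^i.$$

Whether the pair $(a^i,b^i)$ depends on $x^j$, for $j\ne i$, is therefore unchanged. Moreover, the last expression in (2) does not involve $f$. Hence the invariance under a change of sensors observed in [2] persists for coupled parameters.

## 4. An extendable re-parametrization scheme

### 4.1. Validation via off-diagonal covariances

A candidate can be validated without labels, by checking that it nearly diagonalizes the covariances.

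**Theorem 4.1.** *Let $d\geq3$, and let $\Delta_{jk}\ge\gamma$ on $F_{jk}$ for all $j\neq k$, where $0<\gamma\le1$. If a normalized diffeomorphism $u$ of $Q$ satisfies (4), then there are increasing diffeomorphisms $\phi^i$ of $[0,1]$, with $(\phi^i)'\ge1/K$, such that*

$$\max_i\sup_{x\in Q}|u^i(x)-\phi^i(x^i)|\le K\varepsilon/\gamma. \tag{5}$$

**Proof.** By Lemmas 3.3 and 3.4, all off-diagonal derivatives are at most $K\varepsilon/\gamma$. Put $\phi^i(t)=u^i(te_i)$ and integrate in the other variables. On the edge $\{te_i\}$ we have $\det Du=\prod_lu^l_l$, which gives the lower bound on $(\phi^i)'$. □

### 4.2. Extension error

As in [2], unlabeled observations are plentiful and covariances are scarce. We idealize the former by regarding $Y$ as known. Covariances are given only at reference points $\bar y^{(k)}=f(\bar x^{(k)})$, $k=1,\dots,m$, as estimates with $\|\hat C_k-C(\bar y^{(k)})\|\le\eta$. The points $\bar x^{(k)}$ are unknown, and every point of $Q$ is within distance $\rho$ of one of them. Using gradients tangent to $Y$, set

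$$\operatorname{err}(\psi)=\max_k\max_{p\ne q}\big|\nabla\psi^p(\bar y^{(k)})^T\,\hat C_k\,\nabla\psi^q(\bar y^{(k)})\big|. \tag{6}$$

**Corollary 4.2.** *In the setting of Theorem 4.1, let $u=\psi\circ f$ also satisfy $\|u\|_{C^{s+1}}\le K_0$ for an integer $s\ge2$. Then*

$$\max_i\sup_{x\in Q}|\psi^i(f(x))-\phi^i(x^i)|\le\frac K\gamma\Big(\rho^{s-1}+(\operatorname{err}(\psi)+\eta)^{1-1/s}\Big), \tag{7}$$

*where $K$ now depends on $d,s,K_0,f,G$.*

See Appendix E for the proof.

### 4.3. Uncalibrated measurement noise

Suppose that a measured covariance is $C'=C+\Sigma$, where $\Sigma$ is diagonal, unknown, and may vary between reference points. Let $\Pi$ be the orthogonal projector onto the normal space of $Y$. Since $\Pi C=0$,

$$\Sigma_{jj}=(\Pi C')_{jj}/\Pi_{jj}$$

whenever the $j$-th channel axis is not tangent to $Y$. If this holds for every channel, which requires $D>d$, the noise covariance can be removed without calibration.

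### 4.4. The scheme

**Training.**

1. Estimate the covariances at the reference points.
2. Fix a class of diffeomorphisms $Y\to Q$, containing $f^{-1}$, with $C^{s+1}$ norms bounded above and Jacobian determinants bounded away from zero.
3. Choose $\psi$ in this class that minimizes (6) to within $\eta$.

**Extension.** Assign the coordinates $\psi(y)$ to each new observation $y$.

Since $\operatorname{err}(f^{-1})=O(\eta)$, the chosen map has $\operatorname{err}(\psi)=O(\eta)$. For evenly spread reference points, (7) gives the uniform error $O(m^{-(s-1)/d}+\eta^{1-1/s})$, up to the order and monotone scaling of the parameters. We make no claim about the computational cost of step 3.

## 5. Examples of coupled layered models

Theorem 3.6 gives the following generic answers.

| Noise graph | Identifiable on $Q$ | Locally identifiable |
|---|---|---|
| No edges | none | none |
| Strongly connected, $d=2$ | none | none |
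| Strongly connected, $d=3$ | all | none |
| Strongly connected, $d\ge4$ | all | all |
| Chain $1\to2\to\dots\to d$ | $x^i$ with $i\ge3$ | $x^i$ with $i\ge4$ |

The first row is the setting of [1,2]. There is no conflict, since those works also require the competing parameters to be independent.

**Stacks of layers.** Attach one parameter to each layer of a formation. If the fluctuation in each layer depends on both neighboring layers, the graph is strongly connected. Three layers are then identifiable on the box, and four or more on any small region. If it depends only on the layer above, we obtain the chain, and the ambiguity stays in the top two or three layers.

**An explicit example.** Let $d\ge3$ and $G^i=\exp(x^{i-1})$, with indices taken modulo $d$. For $j\ne k$, at least one of $j-1,k-1$ lies outside $\{j,k\}$. Hence $\Delta_{jk}\equiv1$, and (5) and (7) hold with $\gamma=1$ for every drift and every embedding. For $d=3$, no parameter of this model is locally identifiable, although all are identifiable on $Q$.

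## 6. Conclusion

Independence of the parameters is not needed to invert a nonlinear mixture from local covariances. Independent driving noises suffice when their amplitudes are coupled, and closed pairs and triples account for all generic failures. On the box, the sufficient condition is explicit, and a uniform version of it gives Lipschitz stability. Locally, (3) gives Hölder stability of the parameter axes from finitely many derivatives at one point. Our proof establishes the existence of the polynomial $P$ and the exponent $n$, but does not compute them.

## Appendix A. Proof for Lemma 2.1

The diffusion is nondegenerate, so $y_t$ has support $Y$ for $t>0$. Its quadratic variation is $\int C(y_t)\,dt$, and $C$ is continuous. Thus the observed law determines $Y$ and $C$. Taking $\psi=\tilde f^{-1}$ in (2) gives the diagonal matrix $\tilde G$, so $\tilde f^{-1}\circ f$ is admissible.

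Conversely, let $u$ be an admissible diffeomorphism of $Q$. Symmetries of the cube preserve the class (1), so we may assume that $u$ is normalized. Let $\mathcal L=\sum_l(a^l\partial_l+\frac12G^l\partial_l^2)$. By Itô's formula, $\tilde x=u(x)$ satisfies

$$d\tilde x^p=\mathcal Lu^p\,dt+E_{pp}^{1/2}\,d\tilde w^p+\sum_lu^p_l\,dk^l,\qquad d\tilde w^p=E_{pp}^{-1/2}\sum_lu^p_lb^l\,dw^l.$$

The $\tilde w^p$ are independent Brownian motions by Lévy's characterization.

On a face $x^l\in\{0,1\}$, row $l$ of $Du$ has the single nonzero entry $u^l_l>0$. By (O2), $\sum_lu^p_l\,dk^l=u^p_p\,dk^p$, which is a reflection term for $\tilde x^p$. So $\tilde x$ solves an equation of the form (1), and $y=(f\circ u^{-1})(\tilde x)$. □

## Appendix B. Proof for Proposition 3.1

Since $S$ is closed, it suffices to construct $u^p$, $p\in S$, as functions of the variables in $S$. We then put $u^l=x^l$ for $l\notin S$.

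**(a)** Let $S=\{1,2\}$. Take $u^1=x^1+\chi(x^1,x^2)$, where $\chi$ has compact support in the open square, $|\partial_1\chi|<1$, and $\partial_2\chi(x_0)\ne0$. The integral curves of $X=G^1u^1_1\partial_1+G^2u^1_2\partial_2$ are the graphs solving

$$\frac{dx^2}{dx^1}=\frac{G^2u^1_2}{G^1u^1_1}.$$

The right side has compact support in the open square. The graphs therefore foliate the square and join its left side to its right side.

Let $u^2(x)$ be the initial height of the graph through $x$. Then $E_{12}=Xu^2=0$. Along each graph, $u^1$ increases from $0$ to $1$ with positive derivative, so $(u^1,u^2)$ is a diffeomorphism of the square. Both entries of its first row are nonzero at $x_0$. By orthogonality, the same holds for the second row.

**(b)** We follow the method of [10]. Let $S=\{1,2,3\}$, with metric $\sum_{l\le3}(dx^l)^2/G^l$. Let $R(\vartheta)$, for $\vartheta\in\mathbb R^3$ near $0$, be a chart of $SO(3)$ around a matrix with no zero entry. We seek $\vartheta(x)$ such that the orthonormal frame $Z_p=\sum_lR_{pl}(\vartheta)b^l\partial_l$ satisfies

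$$\langle\nabla_{Z_p}Z_q,Z_r\rangle=0\qquad\text{for }(p,q,r)\text{ cyclic}. \tag{B.1}$$

These equations have the form $\mu_p(\vartheta)\cdot Z_p\vartheta=h_p(x,\vartheta)$, where $\mu_p\cdot d\vartheta=(dR\,R^T)_{qr}$. The three vectors $\mu_p$ are linearly independent. So (B.1) is equivalent to

$$\sum_p\mu_p\mu_p^T\,Z_p\vartheta=\sum_ph_p\mu_p.$$

The coefficient matrices of this quasilinear system are symmetric. Choose a linear function $t$ with $Z_pt>0$ for all $p$ at $(x_0,0)$. Then $\sum_p(Z_pt)\mu_p\mu_p^T$ is positive definite near that point.

A smooth quasilinear first-order system with these two properties is symmetric hyperbolic. It has a smooth local solution with prescribed smooth data on $\{t=t(x_0)\}$ [16, Chapter 16]. We prescribe $\vartheta=0$.

By antisymmetry in $q,r$, equation (B.1) holds for all distinct $p,q,r$. Hence $\langle[Z_p,Z_q],Z_r\rangle=0$. The Frobenius theorem gives functions $u^r$ whose gradients are nonzero multiples of $Z_r$. They are admissible coordinates near $x_0$, and all nine of their partial derivatives are nonzero there. □

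## Appendix C. Proof for Theorem 3.2

### C.1. Reduction to a differential field

Give $\mathcal R$ the commuting derivations $\partial_l$ that send $\partial^\alpha G^i$ to $\partial^{\alpha+e_l}G^i$ if $l\in I_i$, and to zero otherwise. Adjoin formal variables $\partial^\alpha u^p$, for all $p$ and $\alpha$, to obtain a differential ring $\mathcal S$. Let $\mathcal I\subset\mathcal S$ be the ideal generated by all $\partial^\alpha E_{pq}$ with $p\ne q$.

Fix $i_0$ lying in no closed pair or triple, and put

$$\omega=G^1\cdots G^d\,\det(u^p_l)\,u^1_{i_0}u^2_{i_0}.$$

We claim that

$$P\omega^n\in\mathcal I\quad\text{for some }0\ne P\in\mathcal R\text{ and }n\ge1. \tag{C.1}$$

This claim implies the theorem. Substituting actual functions into the finite identity (C.1) gives (3) for $(p,q)=(1,2)$, and permuting the components gives every pair. We then multiply the polynomials obtained for the different $i_0$, and take the largest $n$ and $\nu$.

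Now let $u$ be admissible on an open box, and let $P[G]\neq0$ on a dense set. By (3), continuity and invertibility, column $i_0$ of $Du$ has exactly one nonzero entry at every point. Its row $p$ is locally constant, hence constant. By (O1), $u^p$ depends on $x^{i_0}$ alone.

It remains to prove (C.1), so suppose that it fails. Inverting all the elements $P\omega^n$ in $\mathcal S/\mathcal I$ then gives a nonzero differential ring. Localize this ring at a minimal prime ideal.

The maximal ideal of the resulting local ring consists of nilpotent elements, and it is stable under the derivations. Indeed, if $z^k=0$ with $k$ minimal, then $kz^{k-1}\partial_lz=0$, so $\partial_lz$ is not a unit.

The residue field $\mathbb K$ is therefore a differential field. It contains $\mathcal R$, together with elements $u^p$ such that

$$E_{pq}=0\quad(p\ne q),\qquad\omega\ne0.$$

We work in $\mathbb K$ from now on. Let $c_l\in\mathbb K^d$ be the columns of $U=(u^p_l)$. Call $i$ *mixed* if $c_i$ has at least two nonzero entries. In particular, $i_0$ is mixed. We shall show that every mixed index lies in a closed pair or triple, which is the required contradiction.

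### C.2. Varying one amplitude

The next lemma expresses that the competing coordinates must be able to follow any rapid oscillation of $G^i$ in its own variables.

**Lemma C.1.** *Fix $i$, and let $\xi\in\mathbb K^d$ be supported in $I_i$. Put $z=c_i$ and $\zeta=\sum_lG^l\xi_lc_l$. There is a nonzero $(v,h)\in\mathbb K^d\times\mathbb K$ such that*

$$\zeta^qv^p+\zeta^pv^q+z^pz^qh=0\quad(p\ne q),\qquad\xi_lv^p=0\ \text{ whenever }u^p_l=0. \tag{C.2}$$

**Proof.** Let $\mathbb F\subset\mathbb K$ be the subfield generated by $\mathbb R$ and all $\partial^\alpha G^l$ with $l\ne i$. Let $\delta:\mathbb K\to\Omega_{\mathbb K/\mathbb F}$ be the universal derivation into the Kähler differentials. The rule

$$\partial_l(\beta\,\delta\beta')=(\partial_l\beta)\,\delta\beta'+\beta\,\delta(\partial_l\beta')$$

makes $\Omega_{\mathbb K/\mathbb F}$ a left module over the ring $\mathcal D$ of linear differential operators with coefficients in $\mathbb K$ [13]. Let $\mathcal D_k$ denote the operators of order at most $k$, with $\mathcal D_k=0$ for $k<0$. Put

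$$M_k=\mathcal D_k\,\delta G^i+\sum_p\mathcal D_{k+1}\,\delta u^p,\qquad\operatorname{gr}M=\bigoplus_kM_k/M_{k-1}.$$

Then $\operatorname{gr}M$ is a module over the polynomial ring $\operatorname{gr}\mathcal D=\mathbb K[\Xi_1,\dots,\Xi_d]$. It is generated by the classes of the $\delta u^p$, in degree $-1$, and of $\delta G^i$, in degree $0$.

Apply $\delta$ to the equations $E_{pq}=0$ and to each equation $u^p_l=0$ that holds in $\mathbb K$. This shows that the $d+1$ generators satisfy the system (C.2), with the indeterminate $\Xi$ in place of $\xi$.

Suppose that (C.2) has only the zero solution at the given $\xi$. Then some $(d+1)\times(d+1)$ minor $\ell(\Xi)$ of its matrix satisfies $\ell(\xi)\ne0$. This minor is homogeneous of degree $d$. By Cramer's rule it annihilates $\operatorname{gr}M$. Choose $L\in\mathcal D_d$ with principal symbol $\ell$. Then $LM_k\subset M_{k+d-1}$, and so

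$$L^r\delta G^i\in M_{r(d-1)}\qquad(r\ge1). \tag{C.3}$$

Now consider $\mathcal N=\mathcal D\,\delta G^i$. The elements $\partial^\alpha G^i$ with $\alpha$ supported in $I_i$ are algebraically independent over $\mathbb F$. Since the characteristic is zero, their differentials are linearly independent over $\mathbb K$. These differentials form a basis of $\mathcal N$, because all other $\partial^\alpha\delta G^i$ vanish. Define the *order* of an element of $\mathcal N$ as the largest $|\alpha|$ in its expansion.

The graded module $\bigoplus_k(\mathcal N\cap M_k)/(\mathcal N\cap M_{k-1})$ embeds in $\operatorname{gr}M$. By Hilbert's basis theorem, it is generated by the classes of finitely many $g_j\in\mathcal N\cap M_{k_j}$. Induction on $k$, starting from $M_{-2}=0$, gives

$$\mathcal N\cap M_k=\sum_j\mathcal D_{k-k_j}\,g_j.$$

Hence there is a constant $k_*$ such that every element of $\mathcal N\cap M_k$ has order at most $k+k_*$.

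On the other hand, $\ell$ remains nonzero after setting $\Xi_l=0$ for $l\notin I_i$, because $\ell(\xi)\ne0$. The same is true of $\ell^r$. So $L^r\delta G^i$ has order exactly $rd$. By (C.3), $rd\le r(d-1)+k_*$ for every $r$, which is impossible. □

### C.3. The constraint imposed by an edge

**Lemma C.2.** *Let $j\to i$ be an edge, with $i$ mixed. Then $c_i$ and $c_j$ have the same support $A$. If $|A|\ge4$, some row $p\in A$ of $U$ vanishes outside $\{i,j\}$.*

**Proof.** Put $z=c_i$, and let $A$ be the union of the two supports. If $|A|=2$, then $z$ has support $A$. So does $c_j$, since it is nonzero and orthogonal to $z$ for a nondegenerate diagonal form.

Assume now that $|A|\ge3$. For $t\in\mathbb K\setminus\{0\}$, take $\xi_i=t/G^i$, $\xi_j=1/G^j$, and all other $\xi_l=0$. Then $\zeta=tz+c_j$. After excluding finitely many $t$, the vector $\zeta$ has support $A$.

Let $(v,h)$ be given by Lemma C.1. The equations with $p\in A$ and $q\notin A$ show that $v$ vanishes outside $A$. For $p\in A$, put $\sigma_p=v^p/\zeta^p$ and $\tau_p=z^p/\zeta^p$. Then

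$$\sigma_p+\sigma_q=-h\,\tau_p\tau_q\qquad(p\ne q\text{ in }A). \tag{C.4}$$

Solving the three equations belonging to distinct $p,q,r\in A$ gives

$$2\zeta^q\zeta^rv^p=-h\,\big(z^pz^q\zeta^r+z^pz^r\zeta^q-z^qz^r\zeta^p\big). \tag{C.5}$$

In particular $h\ne0$, since $(v,h)\neq0$.

Given $p\in A$, choose $q,r$ so that at least two of $z^p,z^q,z^r$ are nonzero. This is possible because $i$ is mixed. If exactly two are nonzero, the bracket in (C.5) has exactly one nonzero term. If all three are nonzero, it is affine in $t$ with slope $z^pz^qz^r\neq0$.

After excluding finitely many further $t$, we therefore have $v^p\ne0$ for every $p\in A$. The second part of (C.2) then forces $u^p_i\ne0$ and $u^p_j\ne0$. This proves the first assertion.

Suppose that $|A|\ge4$. Eliminating the $\sigma$'s from (C.4) gives

$$(\tau_p-\tau_r)(\tau_q-\tau_{q'})=0\qquad\text{for distinct }p,r,q,q'\in A. \tag{C.6}$$

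Since $z$ and $\zeta$ are linearly independent, there are $p,r$ with $\tau_p\ne\tau_r$. By (C.6), the remaining indices, of which there are at least two, share a common value $\tau$. Applying (C.6) with a different pairing gives $(\tau_p-\tau)(\tau_r-\tau)=0$.

Say $\tau_r=\tau$. Then $z-\tau\zeta$ is a nonzero multiple of $e_p$, and it lies in the span of $c_i,c_j$. The second assertion follows from (O1). □

### C.4. End of the proof

Let $\operatorname{An}(i)$ consist of $i$ and all its ancestors in $\mathcal G$. This set is closed. If $i$ is mixed, repeated use of Lemma C.2 shows that all columns indexed by $\operatorname{An}(i)$ have the same support $A$. Linear independence gives $|\operatorname{An}(i)|\le|A|$.

If $|A|\ge4$ and $i$ has a parent $j$, some row in $A$ vanishes outside $\{i,j\}$. That row is nonzero on all of $\operatorname{An}(i)$, so $\operatorname{An}(i)=\{i,j\}$. Thus, for every mixed $i$,

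$$|\operatorname{An}(i)|\le3,\quad\text{and equality implies }|A|=3. \tag{C.7}$$

If the mixed index $i$ has a parent, $\operatorname{An}(i)$ is the required closed pair or triple.

Otherwise $\{i\}$ is closed. Choose $p$ with $u^p_i\ne0$. By (O2) there is $k\ne i$ with $u^p_k\ne0$, and by (O1) this $k$ is mixed. There are two cases.

- If $|\operatorname{An}(k)|\le2$, then $\operatorname{An}(k)\cup\{i\}$ is a closed pair or triple.
- If $|\operatorname{An}(k)|=3$, then by (C.7) its three columns span all vectors with their common support, including $e_p$. Since $u^p_i\neq0$, (O1) gives $i\in\operatorname{An}(k)$, which is a closed triple.

Every mixed index therefore lies in a closed pair or triple. This contradicts the choice of $i_0$ and proves (C.1). □

## Appendix D. Proofs for Lemmas 3.3 and 3.4 and Theorem 3.5

We use the metric $\sum_l(dx^l)^2/G^l$. Let $X^p=\sum_lG^lu^p_l\partial_l$ be the gradient of $u^p$, and let $H^p$ be its Riemannian Hessian. Differentiating $E_{pq}=\langle X^p,X^q\rangle$ gives, for distinct $i,j,k$,

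$$2H^i(X^j,X^k)=X^jE_{ik}+X^kE_{ij}-X^iE_{jk}=O(\varepsilon). \tag{D.1}$$

The Christoffel symbols of a diagonal metric give, for $j\ne k$,

$$H^i(\partial_j,\partial_k)=\partial_ku^i_j+\tfrac12(\partial_k\log G^j)\,u^i_j+\tfrac12(\partial_j\log G^k)\,u^i_k. \tag{D.2}$$

On the face $x^i=0$ we have $u^i=0$. There, for distinct $i,j,k$,

$$H^i(\partial_j,\partial_k)=0,\qquad H^i(\partial_j,\partial_j)=-\frac{G^iu^i_i}{2G^j}\,\partial_i\log G^j. \tag{D.3}$$

**Proof of Lemma 3.3.** We work on $F_{jk}$. For $l\ne j,k$, row $l$ of $Du$ has the single nonzero entry $u^l_l$. With $A=u^j_ju^k_k$ and $B=u^j_ku^k_j$, we get

$$\det Du=(A-B)\prod_{l\ne j,k}u^l_l.$$

By (4), each factor has modulus at least some $c>0$. For $l\ne j,k$, the identity $E_{jl}=G^lu^j_lu^l_l$ then gives $u^j_l=O(\varepsilon)$. Likewise $u^k_l=O(\varepsilon)$.

Put $\kappa_l=G^lu^j_lu^k_l$. The bound on $E_{jk}$, together with (D.1) and (D.3), gives for every $i\ne j,k$

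$$\kappa_j+\kappa_k=O(\varepsilon),\qquad\kappa_j\,\partial_i\log G^j+\kappa_k\,\partial_i\log G^k=O(\varepsilon).$$

Therefore $\Delta_{jk}(|\kappa_j|+|\kappa_k|)\le K\varepsilon$. Let $\kappa=\sup_{F_{jk}}(|\kappa_j|+|\kappa_k|)$. Under the first hypothesis of the lemma, $\kappa\le K\varepsilon/\gamma$. Under the second, $\kappa=0$ by continuity.

It remains to show that $|u^j_k|+|u^k_j|\le K\kappa$. By (4) we may assume that $\kappa$ is small. Since $AB=O(\kappa^2)$, we then have

$$(A+B)^2=(A-B)^2+4AB>0.$$

Hence $|A|\ne|B|$ throughout $F_{jk}$. At the origin $B=0$, so $|A|>|B|$ everywhere by connectedness, and $|A|\ge c/2$. Both $u^j_j$ and $u^k_k$ are thus bounded away from zero. The bound now follows from the definitions of $\kappa_j$ and $\kappa_k$. □

**Proof of Lemma 3.4.** Let $\theta(x)=\max_{j\ne k}|u^j_k(x)|$ and $\theta_0=\max_{j\ne k}\sup_{F_{jk}}|u^j_k|$. We claim that

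$$|\partial_ku^i_j|\le K_1(\theta+\varepsilon)\qquad\text{for distinct }i,j,k. \tag{D.4}$$

Where $\theta$ exceeds a small fixed constant, this follows from the $C^2$ bound. Elsewhere, the determinant bound keeps every $u^l_l$ away from zero, and $X^l=G^lu^l_l\partial_l+O(\theta)$. Then (D.1) gives $H^i(\partial_j,\partial_k)=O(\theta+\varepsilon)$, and (D.2) gives the claim.

Fix $i\ne j$ and $x\in Q$. Join the projection of $x$ onto $F_{ij}$ to $x$ by raising the other coordinates one at a time. Along this path, $|x|_1=\sum_lx^l$ increases at unit speed. For $\lambda>0$, put $\Theta=\sup_Qe^{-\lambda|x|_1}\theta$. Integrating (D.4) along the path gives

$$|u^i_j(x)|\le\theta_0+dK_1\varepsilon+\frac{K_1}\lambda\,\Theta\,e^{\lambda|x|_1}.$$

With $\lambda=2K_1$, we obtain $\Theta\le2(\theta_0+dK_1\varepsilon)$. Finally, $\theta\le e^{\lambda d}\Theta$. □

**Proof of Theorem 3.5.** There is nothing to prove for $d=2$. Let $d\geq3$, and let $u$ be admissible and normalized. Let $S$ be the union of all closed pairs, which is a closed set.

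The map $u$ preserves the face $F_S=\{x:x^l=0\text{ for }l\notin S\}$. On this face, (O2) gives $u^p_l=0$ for $p\in S$ and $l\notin S$. Since $S$ is closed, it follows that

$$\bar u(x)=\big(u^S(x^S,0),\ x^{S^c}\big)$$

is an admissible normalized diffeomorphism of $Q$. The metric is again diagonal in the coordinates $\bar u$, and $\hat u=u\circ\bar u^{-1}$ is admissible for its new coefficients.

If $j,k\in S$, then $\hat u$ is the identity on $F_{jk}$. Otherwise $\{j,k\}$ is not closed, and $u$ acts coordinatewise on $F_{jk}$ by Lemma 3.3. So does $\bar u$, because at most one of $j,k$ lies in $S$. In both cases, $\hat u^j_k=0$ on $F_{jk}$.

Lemma 3.4, applied with the new coefficients, shows that $D\hat u$ is diagonal on $Q$. For $i\notin S$, the component $u^i=\hat u^i\circ\bar u$ therefore depends on $x^i$ alone. □

## Appendix E. Proof for Corollary 4.2

We use the usual argument for sampling inequalities; see [17]. Let $E=E_{pq}$ with $p\neq q$, and put $\beta=\operatorname{err}(\psi)+\eta$. Then $\|E\|_{C^s}\le K$, and $|E|\le K\beta$ at the reference points.

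Given $x\in Q$, take a cube $Q_t\subset Q$ of side $t\geq2\rho$ that contains $x$. Let $T$ be the Taylor polynomial of $E$ at $x$, of degree $s-1$. Then $|E-T|\le Kt^s$ on $Q_t$.

Every point of $Q_t$ is within $(1+\sqrt d)\rho$ of a reference point lying in $Q_t$. Markov's inequality for polynomials gives $\sup_{Q_t}|\nabla T|\le Kt^{-1}\sup_{Q_t}|T|$. Hence, if $t\ge K_2\rho$ with $K_2$ large, $\sup_{Q_t}|T|$ is at most twice the maximum of $|T|$ over those reference points. This yields

$$|E(x)|+|\nabla E(x)|\le K(\beta/t+t^{s-1}).$$

Take $t=\max(K_2\rho,\beta^{1/s})$. If this exceeds $1$, then (7) is trivial. Otherwise $\varepsilon\le K(\rho^{s-1}+\beta^{1-1/s})$, and Theorem 4.1 gives (7). □
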